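# When Does One More Electric Vehicle Reduce Pollution? Exact Thresholds for Optimally Tolled Urban Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the coupled charging-and-driving model of Sohet et al., an operator tolls Gasoline Vehicles (GV) to minimize pollution, while Electric Vehicles (EV) drive toll-free. We let the operator toll GV on every arc and redesign the tolls at every EV share. Pollution can still increase with the share, and we determine its exact worst case over all networks. Delays are BPR functions with exponent $\beta>1$, all origin-destination pairs have the same EV share, and charging costs at most $\kappa$ times the free-flow time cost.

Our main result assumes uniform environmental weights and a smooth nondecreasing charging price of elasticity at most $\beta$. It gives the largest possible growth rate of pollution at every share. Pollution decreases on all networks exactly beyond a threshold, which is $(\beta/(\beta+2))^2$ when $\kappa\le1/(\beta+1)$, that is, $4/9$ for $\beta=4$.

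For bounded weights and any continuous price, with the operator selecting among equilibria, we find the exact worst ratio to the all-gasoline optimum. Among acyclic networks with one origin-destination pair, the series-parallel ones are exactly those on which this ratio never exceeds one. For uniform weights we also find the exact price of exempting EV.

## I. Introduction

### A. Motivation

Many cities encourage drivers to buy EV, and many exempt EV from congestion charges. Sohet, Hayel, Beaude and Jeandin [1] proposed a model in which the two policies can be studied together. EV and GV share a congested network, and the charging price depends on the total EV consumption. A Transportation Network Operator (TNO) tolls GV to minimize an environmental cost, which is the weighted time that GV spend on the roads. They computed the best toll on three parallel roads and followed it as the EV share grows.

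Behind this experiment lies a basic question: does electrification reduce pollution when the tolls are well designed? A driver who switches to an EV stops emitting. The same driver also stops responding to tolls, and may take a route that delays the remaining GV. We say that an *electrification paradox* occurs when the second effect wins although the TNO has adapted its tolls optimally.

### B. Game theory design

At the lower level, drivers reach a Wardrop Equilibrium (WE). At the upper level, the TNO knows the network and the EV share $X$, and chooses any nonnegative GV tolls. Let $P(X)$ be the least environmental cost it can obtain.

This bilevel problem is nonconvex and has no explicit solution in general. We study instead the constraints that hold on the curve $X\mapsto P(X)$ in every network. Upper bounds come from explicit GV routings. Lower bounds come from networks in which we bound the cost under every possible choice of tolls.

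### C. Related works

Emission paradoxes in traffic networks go back at least to Nagurney [2]. An increase of morning congestion caused by EV is studied in [3], and Griesbach et al. [4] analyze the emission budgets that carbon prices can enforce.

Tolling only one class is close to Stackelberg routing [5], where a leader routes part of the demand. Karakostas and Kolliopoulos [6] and Bonifaci, Harks and Schäfer [7] bound the total delay when the leader scales down the optimal flow. With uniform weights and free charging, the upper bound of our Prop. 5 is essentially their analysis, and we do not claim that argument as new. These works compare the total delay with a fixed optimum. Our main result compares the leader's own optimal cost at two different shares, each with its own followers.

Adding two equilibrium inequalities is the classical tool of sensitivity analysis [8]. Cheng and Jiang [9] recently gave tight comparisons between approximate and exact equilibria, in a setting with no optimizing leader. Prop. 1 uses the standard description of the flows that tolls can induce [10]. The role of series-parallel graphs in routing paradoxes is known from Milchtaich [11].

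The contributions are as follows.

1. **The marginal effect of EV** (Props. 3 and 4, the main result). For uniform weights and a regular charging price, we give the exact largest growth rate of $P$ at every share. This yields the exact share beyond which every additional EV helps on every network.
2. **The cumulative effect** (Props. 5 and 6). For any continuous price, we give the exact worst value of $P(X)/P(0)$. For uniform weights, we also give the exact price of the exemption.
3. **The role of topology** (Prop. 7). We characterize the acyclic networks with one origin-destination (O-D) pair on which $P(X)\le P(0)$ always holds.

Sec. II presents the model, and Secs. III–V prove these results in order. Sec. VI evaluates them with the parameters of [1], and Sec. VII concludes.

## II. A routing game with toll-exempt EV

The network is a directed graph with a fixed demand for each O-D pair. A *routing* is the vector of arc flows obtained by sending all the demands along paths. The routings form a polytope $\mathcal Y$.

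As in [1], every pair has the same EV share $X$. We write $\theta=1-X$. If GV follow the routing $G$ and EV follow the routing $E$, the total arc flow is
$$x=\theta G+XE .$$

Money is measured in units of time. Arc $a$ has a length $l_a>0$ and a Bureau of Public Roads (BPR) delay
$$d_a(x_a)=b_a+c_ax_a^\beta,\qquad b_a,c_a>0,$$
with a common exponent $\beta>1$. A GV pays this delay, a fixed fuel cost and a toll. An EV pays $d_a(x_a)+p\,l_a$. The price per unit distance $p=p(\Lambda)$ is a continuous nonnegative function of the total EV distance $\Lambda=X\langle l,E\rangle$. The environmental cost is
$$c_{\rm env}=\theta\sum_a\gamma_aG_a\,d_a(x_a).$$

Two parameters $\Gamma\ge1$ and $\kappa\ge0$ describe the instances considered:
$$1\le\gamma_a\le\Gamma,\qquad p\,l_a\le\kappa\, b_a\quad\text{for all arcs and all attainable prices.}$$
The weights are *uniform* if $\Gamma=1$. The price is *regular* if it is $C^1$ and
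$$0\le\Lambda\,p'(\Lambda)\le\beta\,p(\Lambda).$$

The water-filling price of [1] is $C^1$. It is regular when the monotonicity condition of [1, Prop. 2] holds and the generation cost has degree $n\le\beta$. Indeed, multiplying a charging schedule by $c\ge1$ multiplies the generation cost by at most $c^n$, so $p(c\Lambda)\le c^np(\Lambda)$.

**Definition 1.** A routing $G$ is *inducible* if it minimizes $\langle r,\cdot\rangle$ over $\mathcal Y$ for some vector $r$ with positive entries. A routing $E$ is a *response* to $G$ if
$$\langle d(x)+p\,l,\;E'-E\rangle\ge0\qquad\text{for all }E'\in\mathcal Y. \tag{1}$$
A *state* is an inducible routing together with a response. $P(X)$ is the minimum of $c_{\rm env}$ over all states at share $X$.

Responses exist because costs are continuous. The inducible routings form a finite union of faces of $\mathcal Y$, so the states form a compact set and the minimum is attained.

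**Proposition 1.** *Let $0\le X<1$. The states are exactly the WE obtained with nonnegative GV tolls and no EV toll. If $p$ is nondecreasing, then for each $\varepsilon>0$ there are GV tolls under which every WE has cost at most $P(X)+\varepsilon$.*

*Proof.* At a WE, GV use shortest paths for positive arc costs, and (1) is the equilibrium condition for EV. Conversely, take a state and its vector $r$. For $K$ large, the tolls that bring the GV cost of each arc to $Kr_a$ are nonnegative, and they make the state a WE.

Now let $p$ be nondecreasing, and take such tolls for an optimal state with total flow $x$. The WE are the minimizers of a convex Beckmann function $\mathcal B$ [1, Prop. 3]. They all have total flow $x$, since delays are strictly increasing.

Raise each GV toll by $\delta\gamma_ad_a(x_a)$. A new WE minimizes $\mathcal B+\delta\theta\sum_a\gamma_aG_ad_a(x_a)$. Comparison with the optimal state shows that it satisfies
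$$\theta\sum_a\gamma_aG_ad_a(x_a)\le P(X),\qquad \mathcal B\le\min\mathcal B+\delta P(X).$$
By the second inequality and compactness, its total flow tends to $x$ as $\delta\to0$, uniformly over the new WE. The first inequality then gives the claim. ∎

Thus the selection among equilibria in the definition of $P$ matters only for prices that are not nondecreasing.

Our examples are easier to describe in a limiting form. An *ideal instance* allows $b_a,c_a\ge0$, and replaces $p\,l_a$ by a fixed energy cost $k_a\in[0,\kappa b_a]$. Definition 1 still applies. In the examples, unspecified delays and energy costs are zero.

**Proposition 2.** *Every ideal instance is a limit of instances with the same graph, demands, weights and $\kappa$, whose functions $P$ converge pointwise to its own after a common rescaling. These instances can have a constant price. If $\kappa>0$, they can instead have any prescribed continuous price with $p(0)>0$.*

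*Proof.* Use the delays $\epsilon[(b_a+\epsilon)+(c_a+\epsilon)x^\beta]$. If $\kappa=0$, take $p=0$. Otherwise take the lengths $\epsilon(k_a+\kappa\epsilon)/\bar p$, where $\bar p$ is the maximum of $p$ on $[0,\sqrt\epsilon]$. Then $\Lambda=O(\epsilon)$, the bound $\kappa$ holds for small $\epsilon$, and the costs divided by $\epsilon$ converge uniformly to the ideal ones.

Limits of states are states, which gives one inequality. For the other, fix an optimal $G$ of the ideal instance. Inducibility does not depend on costs, and the responses to $G$ accumulate at ideal responses. Adding (1) for two ideal responses shows that they give the same delays, hence the same cost. ∎

## III. The marginal effect of electrification

In this section the weights are uniform. For $0<X<1$, define
$$u=\max\left\{\frac1{\sqrt X}-1,\ \sqrt{\frac{\kappa\theta}{X}}\right\},\qquad s(X)=\frac{\beta\,(\theta+Xu^2)}{4\theta X(1+u)} .$$
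Explicitly,
$$s(X)=\begin{cases}\dfrac{\beta}{2\sqrt X\,(1+\sqrt X)}&\text{if }\kappa\le\dfrac{1-\sqrt X}{1+\sqrt X},\\[3mm]\dfrac{\beta(1+\kappa)}{4\,(X+\sqrt{\kappa X\theta})}&\text{otherwise.}\end{cases}$$

The quantity $P(X)/(1-X)$ is the pollution per GV. The next two Propositions show that $s$ is its exact worst growth rate.

**Proposition 3.** *With uniform weights and a regular price, on every network and for all $0<X_1<X_2<1$,*
$$\frac{P(X_2)}{1-X_2}\le\frac{P(X_1)}{1-X_1}\,\exp\int_{X_1}^{X_2}s(X)\,dX. \tag{2}$$

*Proof.* Fix the routing $G$ of an optimal state at $X_1$, and keep it at all shares. Adding (1) for two responses shows that the response is unique, because delays are strictly increasing and $p$ is nondecreasing. By compactness, it depends continuously on $X$.

Let $T(X)=\langle G,d(x)\rangle$. Then $P(X)\le\theta T(X)$, with equality at $X_1$. It therefore suffices to show that the upper right Dini derivative satisfies $D^+T\le sT$.

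Let $E$ and $\hat E$ be the responses at shares $X$ and $X+\varepsilon$, and put $\xi_a=\hat x_a-x_a$. The charging price is treated as one more arc, with index $0$:
$$\xi_0=\hat\Lambda-\Lambda,\qquad G_0=0,\qquad E_0=\langle l,E\rangle .$$
Let $q_a\ge0$ be the slope of $d_a$ between $x_a$ and $\hat x_a$, and let $q_0\ge0$ be the slope of $p$ between $\Lambda$ and $\hat\Lambda$. When the two points coincide, use the derivative. We have
$$(X+\varepsilon)(\hat E_a-E_a)=\xi_a-\varepsilon(E_a-G_a),\qquad (X+\varepsilon)\langle l,\hat E-E\rangle=\xi_0-\varepsilon E_0 .$$
Adding the two inequalities (1) gives, with sums that include the index $0$,
$$\sum_a q_a\,\xi_a\big(\xi_a-\varepsilon(E_a-G_a)\big)\le0 .$$
Divide the left side by $(1+u)\varepsilon$ and subtract it from $T(X+\varepsilon)-T(X)=\sum_aq_aG_a\xi_a$. This yields
$$T(X+\varepsilon)-T(X)\le\sum_a\frac{q_a}{1+u}\Big[(uG_a+E_a)\xi_a-\frac{\xi_a^2}{\varepsilon}\Big]\le\frac{\varepsilon}{4(1+u)}\sum_aq_a(uG_a+E_a)^2 .$$

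As $\varepsilon\to0$, $q_a\to\beta c_ax_a^{\beta-1}$ on the real arcs. There the Cauchy–Schwarz inequality gives
$$(uG_a+E_a)^2\le x_a\Big(\frac{u^2G_a}{\theta}+\frac{E_a}{X}\Big).$$
For the index $0$, regularity gives $\lim q_0E_0^2\le\beta p\langle l,E\rangle/X$. Writing $Q_G=\sum_aG_ac_ax_a^\beta$, and similarly $Q_E$, we obtain
$$D^+T\le\frac{\beta}{4(1+u)}\Big[\frac{u^2}{\theta}Q_G+\frac{Q_E+p\langle l,E\rangle}{X}\Big].$$

By (1), the routing $E$ costs EV no more than $G$ would. Hence
$$Q_E+p\langle l,E\rangle\le Q_G+(1+\kappa)\langle b,G\rangle .$$
Finally, $\kappa/X\le u^2/\theta$ and $T=Q_G+\langle b,G\rangle$. The bracket is thus at most $(u^2/\theta+1/X)\,T$, which gives $D^+T\le sT$. ∎

This proof never changes the GV routing, so one might expect a TNO that re-optimizes to do better. In the worst case it cannot. The following network works as a lever: new EV enter a road that GV do not need, and displace other EV onto the GV road, where they cause more delay.

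**Proposition 4.** *Let $0<X<1$ and $s'<s(X)$. For every sufficiently small $\varepsilon>0$, there is an acyclic instance with uniform weights and a constant price such that*
$$\frac{P(X)}{1-X}>e^{s'\varepsilon}\,\frac{P(X-\varepsilon)}{1-X+\varepsilon}.$$

*Proof.* By Prop. 2, an ideal instance suffices. Fix $\varphi\in(0,1]$ and integers $k>m\ge1$, and put
$$r=\frac km,\qquad T_0=\frac{1+\kappa\varphi}{1+\kappa}\le1 .$$
Let $\zeta>0$ be small, and set
$$\eta=\frac{km\zeta}{X},\qquad y_I=X+m(\eta-\zeta),\qquad y_J=\theta+k\zeta .$$
The constants in $O(\cdot)$ are independent of $\zeta$ and of the state.

*The network.* A main pair with demand $1$ is joined by two disjoint roads.

- Road $I$ has $k$ segments in series, each with delay $(x/y_I)^\beta/k$.
- Road $J$ has $m$ segments in series, each with delay $\varphi(x/y_J)^\beta/m$. They are followed by an arc with constant delay $(1-\varphi)/(1+\kappa)$ and energy cost $\kappa$ times that delay.

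Both roads begin and end with an additional zero-delay arc.

For every segment $i$ of $I$ and every segment $j$ of $J$, add an auxiliary pair with demand $\eta$ and its own origin and destination. Join its origin to the tails of these two segments by arcs with constant delays $1-1/k$ and $1-\varphi/m$ respectively. Join the heads of the two segments to its destination. Every O-D pair now has exactly two paths.

Let $A_i=(x_i/y_I)^\beta-1$ and $B_j=(x_j/y_J)^\beta-1$, with averages $A$ and $B$. Then:

- the two paths of auxiliary pair $(i,j)$ take times $1+A_i/k$ and $1+\varphi B_j/m$, with no energy cost;
- main EV pay $1+A$ on $I$ and $1+\varphi B$ on $J$;
- main GV take time $1+A$ on $I$ and $T_0+\varphi B$ on $J$.

*Lower bound at share $X$.* Consider any state. Write the main flow on $I$ as $X+\nu$. Write the flow of pair $(i,j)$ through $J$ as $\zeta+\delta_{ij}$, so that $\delta_{ij}\ge-\zeta$, and let $S=\sum\delta_{ij}$. Convexity gives
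$$y_IA\ge\beta(\nu-S/k),\qquad y_JB\ge\beta(S/m-\nu). \tag{3}$$

We claim that
$$B<0\quad\Longrightarrow\quad\nu>0\ \text{ and }\ y_IA\ge y_J|B|. \tag{4}$$
Suppose that $B<0$ and $S<0$. If some auxiliary pair had a strictly cheaper path through $J$, all its EV would take it. Then $\delta_{ij}\ge X\eta-\zeta=(km-1)\zeta$, which forces $S\ge0$. So $A_i/k\le\varphi B_j/m$ for all $i,j$, and averaging gives
$$A\le r\varphi B<\varphi B<0 .$$
All main EV therefore use $I$, and $\nu\ge0$. Now (3) gives $A>0$, a contradiction.

Hence $B<0$ implies $S\ge0$. The second inequality of (3) then gives $\nu>0$, and the sum of the two gives $y_IA+y_JB\ge0$. This proves (4).

Let $g$ be the main GV flow on $I$. Since $T_0\le1$, the pollution of the main pair is at least $\theta T_0+R$, where
$$R=\theta\varphi B+g\,(A-\varphi B).$$
There are three cases.

1. If $B<0$, then $A>0$ by (4). All main EV use $J$, so $g=X+\nu>X$. For small $\zeta$,
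$$R\ge|B|\,(Xy_J/y_I-\theta\varphi+X\varphi)\ge X\varphi|B|/2 .$$
2. If $B\ge0$ and $A\ge\varphi B$, then $R\ge0$.
3. If $B\ge0$ and $A<\varphi B$, all main EV use $I$, so $g=\nu\ge0$. Some segment of $J$ carries at least $y_J$, so $\nu\le k\eta$. Thus $g$, $A$ and $B$ are $O(\zeta)$, and $R\ge-O(\zeta^2)$.

In all three cases $A\ge-O(\zeta)$. The flows on two segments of the same road differ by $O(\zeta)$, so $A_i=A+O(\zeta)$ and $B_j=B+O(\zeta)$. Every auxiliary path therefore takes time at least $1-O(\zeta)-\max(-B,0)$.

The auxiliary GV flow is $\theta km\eta=O(\zeta)$. For small $\zeta$, the loss due to the last term is covered by the surplus in case 1. Consequently,
$$P(X)/\theta\ge T_0+km\eta-O(\zeta^2). \tag{5}$$

*Upper bound at share $X-\varepsilon$.* Let $\varepsilon=\omega\zeta$, where
$$\omega_0:=\frac{\theta m^2+\varphi Xk^2}{\theta m+\varphi Xk}<\omega<k .$$
Send the main GV along $J$, and all other vehicles through $I$. This GV routing is inducible: give a large cost to the first arc of $I$ and to the auxiliary arcs entering $J$. We have
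$$A=\frac{\beta(m-\omega)\zeta}{X}+O(\zeta^2),\qquad B=\frac{\beta(\omega-k)\zeta}{\theta}+O(\zeta^2).$$
For small $\zeta$, the choice of $\omega$ gives $A/k<\varphi B/m<0$, and hence $A<\varphi B$. All EV are on shortest paths, so this is a state. It gives
$$\frac{P(X-\varepsilon)}{\theta+\varepsilon}\le T_0+km\eta-\frac{\beta\varphi(k-\omega)\zeta}{\theta}+O(\zeta^2). \tag{6}$$

*Choice of parameters.* Take the logarithm of the ratio of the right sides of (5) and (6), and divide it by $\varepsilon$. As $\zeta\to0$, it tends to $\beta\varphi(k/\omega-1)/(\theta T_0)$. As $\omega\downarrow\omega_0$, this limit tends to
$$\frac{\beta\varphi\,(r-1)}{(\theta+\varphi Xr^2)\,T_0}. \tag{7}$$
Take $\varphi=\theta/(Xu(u+2))$, which is at most $1$ because $1+u\ge1/\sqrt X$. Let the rational number $r$ tend to $u+2$. Then (7) tends to $\beta/(2X(u+2)T_0)$.

If $u=1/\sqrt X-1$, then $\varphi=T_0=1$. If $u=\sqrt{\kappa\theta/X}$, then $(u+2)T_0=2(1+u)/(1+\kappa)$. In both cases the limit equals $s(X)$. ∎

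The function $(1-X)s(X)$ is continuous and strictly decreasing from $+\infty$ to $0$. Let $X^\dagger$ be the share at which it equals $1$. Since $\ln(1-X)$ has derivative $-1/(1-X)$, Props. 3 and 4 give the following threshold.

**Corollary.** *Let $0<X_0<1$. The function $P$ is nonincreasing on $[X_0,1]$ for all instances with uniform weights and a regular price if and only if $X_0\ge X^\dagger$. Here*
$$X^\dagger=\Big(\frac{\beta}{\beta+2}\Big)^2\quad\text{if }\kappa\le\frac1{\beta+1},$$
*and otherwise*
$$\frac{X^\dagger}{1-X^\dagger}=\frac{\big(\sqrt{\kappa+\beta+\beta\kappa}-\sqrt\kappa\big)^2}{4}.$$

Note that on the range $\sqrt X\le(1-\kappa)/(1+\kappa)$, inequality (2) says simply that
$$\frac{P(X)}{(1-X)(1+\sqrt X)^\beta}\quad\text{is nonincreasing.}$$

## IV. Cumulative effect and price of the exemption

We now compare $P(X)$ with the all-gasoline optimum $P(0)$. The weights may be nonuniform, and the price is only assumed continuous. Let
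$$\Delta=\Gamma(1+\kappa),\qquad\sigma=\Delta X,\qquad\rho=\sup_{z>1}\frac{z-1+\sigma}{z-1+\sigma z^{-\beta}} .$$

**Proposition 5.** *For $0<X<1$, the supremum of $P(X)/P(0)$ over all instances is $(1-X)\rho$. It is approached with three arcs and two O-D pairs. In particular, $P(X)\le P(0)$ holds for all instances if and only if*
$$X\ge X^\ast:=1-\frac{(\beta+1)(\beta\Delta)^{1/(\beta+1)}-\beta}{\beta\Delta}.$$

*Proof.* *Upper bound.* Let $G$ minimize $\sum_a\gamma_aG_ad_a(G_a)$ over $\mathcal Y$. The marginal costs are positive, so $G$ is inducible and the minimum is $P(0)$. Let $E$ be a response to $G$ at share $X$.

On arcs with $G_a>0$, put $z_a=x_a/G_a\ge\theta$ and $w_a=\gamma_aG_ad_a(x_a)$. Let $H$ be the set of these arcs with $z_a>1$, and let $W$ be the sum of $w_a$ outside $H$.

By (1), $\langle d(x)+p\,l,\,x-G\rangle\le0$. The EV cost of an arc lies between $\gamma_ad_a/\Gamma$ and $(1+\kappa)\gamma_ad_a$, and $1-z_a\le X$. Therefore
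$$\sum_{a\in H}w_a(z_a-1)\le\sigma W .$$
Since $d_a(x_a)\le z_a^\beta d_a(G_a)$ on $H$, we also have
$$P(0)\ge W+\sum_{a\in H}w_az_a^{-\beta}.$$
The definition of $\rho$ gives $\rho z^{-\beta}\ge1-(\rho-1)(z-1)/\sigma$ for $z>1$. Combining the three inequalities,
$$\rho P(0)\ge\rho W+\sum_{a\in H}w_a-(\rho-1)W=\sum_aw_a\ge P(X)/\theta .$$

*Lower bound.* Fix $z>1$ and let $f=X/(z-1)$. Take three nodes $o,v,t$ and three arcs:

- arc $ov$ has zero delay;
- arc $ot$ has delay $1$, energy cost $\kappa$ and weight $1$;
- arc $vt$ has delay $(1+\kappa)(x/zf)^\beta$ and weight $\Gamma$.

The pair $(o,t)$ has demand $1$, and the pair $(v,t)$ has demand $f$.

In every state the delay on $vt$ is at least $1+\kappa$. Otherwise all EV from $o$ would use $vt$, and its flow would be at least $f+X=zf$, a contradiction. Hence
$$P(X)\ge\theta(1+\Delta f).$$
At share $0$, keeping the pair $(o,t)$ on arc $ot$ gives $P(0)\le1+\Delta fz^{-\beta}$. Since $\Delta f=\sigma/(z-1)$, Prop. 2 gives the supremum.

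Finally, $\theta\rho\le1$ is equivalent to $\theta\le(z-1)/\Delta+z^{-\beta}$ for all $z>1$. The right side is smallest at $z^{\beta+1}=\beta\Delta$, where it equals $1-X^\ast$. ∎

Note that $X^\ast>0$ for every $\beta>1$, even with uniform weights and free charging. When $\kappa>0$, Prop. 2 transfers the examples to any continuous price with $p(0)>0$. The paradox is thus not caused by the shape of the tariff.

The same network measures what the exemption costs. Let $P_{\rm all}(X)$ be the optimal cost when EV can also be tolled.

**Proposition 6.** *With uniform weights and $0<X<1$, the supremum of $P(X)/P_{\rm all}(X)$ over all instances is*
$$\Xi=\sup_{z>1}\frac{z-1+\sigma}{z-1+\sigma(\theta/z)^\beta},\qquad\sigma=(1+\kappa)X .$$
*It equals $(1-X)^{-\beta}$ whenever $1+\beta\sigma\le(1-X)^{-\beta}$, and in particular when $\kappa=0$.*

*Proof.* Let $G$ minimize $\sum_aG_ad_a(\theta G_a)$, and call the minimum $V$. Then $G$ is inducible and $P_{\rm all}\ge\theta V$.

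Take a response to $G$. On arcs with $G_a>0$, put $z_a=x_a/G_a$ and $w_a=G_ac_ax_a^\beta$. Let $W=\langle b,G\rangle$. Then $V=W+\sum w_a(\theta/z_a)^\beta$, and (1) gives
$$\sum w_a(z_a-1)\le\sigma W .$$

Set $\mu=\min\{\beta,(\Xi-1)/\sigma\}$. For all $z>0$,
$$\Xi\,(\theta/z)^\beta\ge1-\mu(z-1).$$
If $\mu=\beta$ or $z\le1$, this follows from $\Xi\theta^\beta\ge1$ and $z^{-\beta}\ge1-\beta(z-1)$. Otherwise it is the definition of $\Xi$. Hence
$$\Xi V\ge(\Xi-\mu\sigma)W+\sum w_a\ge W+\sum w_a\ge P(X)/\theta .$$

For the lower bound, take the network of Prop. 5 with $\Gamma=1$. Add two bypass arcs, from $o$ to $t$ and from $v$ to $t$, with a large constant delay $M$. Exempt EV never use them. Diverting a GV flow $g$ onto them costs $Mg$ and saves $O(g)$, with a constant independent of $M$. So $P(X)\ge\theta(1+\Delta f)$ still holds for large $M$.

With EV tolls, all EV can be sent to the bypasses. This gives $P_{\rm all}\le\theta(1+\Delta f(\theta/z)^\beta)$, and the same routings are available in the approximating instances of Prop. 2.

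The last statement follows from $1-z^{-\beta}\le\beta(z-1)$ and the limit $z\downarrow1$. ∎

## V. Networks without paradox

In this section the graph is acyclic, there is one O-D pair with demand $1$, and every arc lies on a path of this pair. Every routing is then inducible: take for $r_a$ the difference of the topological ranks of the endpoints of $a$.

Such a graph is *series-parallel* if it is built from single arcs by series and parallel compositions. If it is not, it contains a subdivision of the Wheatstone graph, whose arcs are $ov,ow,vw,vt,wt$ [12], [13].

**Proposition 7.**

*(i) On a series-parallel network, $P(X)<P(0)$ for all $X>0$, for any weights and any continuous price. If the price is constant, $P$ is strictly decreasing on $[0,1]$.*

*(ii) On any other such network, and for any $X$ with $(1-X)(1+X)^\beta>1$, there are BPR parameters and weights for which $P(X)>P(0)$. This condition holds for all small $X>0$.*

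*Proof.* (i) Let $g=\theta G$ and $e=XE$ be the flows of an optimal state at share $X$. Assume that $X=0$ or that the price is constant. We construct a better state at share $X+\delta$. For a component $H$ of the series-parallel decomposition, $f_H$ denotes the value of a flow $f$ through $H$.

Given an EV flow $e'$ of value $X+\delta$, we define a flow $h\le g$ of value $\delta$, made of the GV to be removed. Write $\xi=e'-e-h$, and proceed down the decomposition.

- In a series composition, both parts receive the value $h_H$.
- In a parallel composition of $H_1$ and $H_2$, split $h_H$ so as to minimize $|\xi_{H_1}-\xi_{H_2}|$, subject to $0\le h_{H_i}\le g_{H_i}$.

The flow $h$ depends continuously on $e'$. Moreover, in a parallel composition,
$$\xi_{H_1}>\xi_{H_2}\quad\Longrightarrow\quad h_{H_1}=g_{H_1}\ \text{ or }\ h_{H_2}=0. \tag{8}$$

Let $g'=g-h$. The EV costs at $(g',e')$ are continuous functions of $e'$. By Kakutani's theorem, some $e'$ is a response to its own $g'$. Fix this $e'$. The total flow has changed by $\xi$.

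We show by downward induction that every component satisfies $\xi_H\le0$ or $g'_H=0$. This holds for the whole network, where $\xi_H=0$, and it passes through series compositions.

In a parallel composition, suppose that $\xi_{H_1}>0$ and $g'_{H_1}>0$. Then $\xi_H\le0$, so $\xi_{H_2}<0$. By (8), $h_{H_2}=0$, and therefore $e'_{H_2}<e_{H_2}$. This is impossible if $X=0$, so the price is constant.

In a series-parallel graph, a flow of larger value exceeds a flow of smaller value on every arc of some path; this is immediate by induction. So there is a path $\pi_1$ across $H_1$ on which $e'>e+h$, and a path $\pi_2$ across $H_2$ on which $e>e'$. The total flow has increased along $\pi_1$ and decreased along $\pi_2$.

All arcs of $\pi_1$ carry EV in the new state, so $\pi_1$ is a shortest EV path across $H$ in that state. The same holds for $\pi_2$ in the old state. The old and new EV costs $C$ and $C'$ thus satisfy
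$$C'(\pi_1)\le C'(\pi_2)<C(\pi_2)\le C(\pi_1)<C'(\pi_1),$$
a contradiction.

Applying the claim to single arcs, no delay has increased on an arc that still carries GV. Since $g'\le g$ and $g'\ne g$, the pollution has strictly decreased.

(ii) By acyclicity, the Wheatstone subdivision can be joined to the origin and the destination by paths that are otherwise disjoint from it. These paths get zero delay. On each subdivided arc, one piece carries the following delay:

- $ov$ and $wt$ have delay $x^\beta$ and weight $\Gamma$;
- $ow$ and $vt$ have delay $2$;
- $vw$ has delay $0$.

Every arc outside this subgraph has constant delay $M=\Gamma(\beta+1)>2$. Unspecified weights are $1$.

Flows are at most $1$, so all EV take the path through $ov$, $vw$ and $wt$. Let $g_0$ be the GV flow on paths that use an outside arc. Every other GV crosses $ov$ or $wt$. By convexity, the pollution is at least
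$$Mg_0+\Gamma(\theta-g_0)\Big(\frac{\theta-g_0}{2}+X\Big)^\beta\ \ge\ \Gamma\theta\Big(\frac{1+X}{2}\Big)^\beta .$$
The inequality holds because $y\mapsto y(y/2+X)^\beta$ has slope at most $\beta+1$ on $[0,\theta]$.

At share $0$, an even split between the two outer paths gives $P(0)\le\Gamma2^{-\beta}+2$. For large $\Gamma$ this is smaller than the bound above, and Prop. 2 concludes the proof. ∎

The three parallel roads of [1] form a series-parallel network. With a free choice of GV tolls, $P(X)>P(0)$ cannot occur there.

## VI. Numerical results

The calibration of [1] has $\beta=4$ and a value of time of 10 €/h. EV consume 0.2 kWh/km at a price of at most 0.21 €/kWh, and speed limits are at most 70 km/h. We may therefore take $\kappa=0.3$. The table evaluates the exact worst cases for uniform weights. The middle row assumes a regular price.

| EV share $X$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
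|---|---|---|---|---|---|
| $P(X)/P(0)$ (Prop. 5) | 1.13 | 1.15 | 1.11 | 1.03 | 0.92 |
| Growth rate of $\ln P$ (Props. 3, 4) | 3.69 | 1.84 | 0.93 | 0.28 | −0.32 |
| $P(X)/P_{\rm all}(X)$ (Prop. 6) | 1.52 | 2.44 | 4.16 | 7.72 | 16 |

Replacing one vehicle in five by an EV can raise the optimal pollution by almost 15%. The all-gasoline level is guaranteed not to be exceeded from $X^\ast\approx43.2\%$ onwards. Every further EV is guaranteed to help from $X^\dagger\approx44.7\%$ onwards. If some arcs have weight $2$, as the city center does in [1], then $X^\ast$ rises to about $61.7\%$.

The last row moves in the opposite direction. Electrification becomes safe at high shares, while the worst-case price of keeping the exemption continues to grow. These figures describe extreme networks and are not forecasts for a given city.

## VII. Conclusion

Optimal tolls on GV do not ensure that electrification reduces pollution. For BPR delays, uniform weights and a regular charging price, we found the exact share beyond which every additional EV helps on all networks. We also found the exact worst cumulative increase, the exact price of the exemption for uniform weights, and the acyclic single-pair networks on which the all-gasoline level is never exceeded.

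Two questions remain open. The exact marginal law is not known for nonuniform weights or for a decreasing charging price. The sharp examples of Secs. III and IV use several O-D pairs, and the best constants for a single pair may be smaller.
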